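# A Short Proof of Sure Screening for the Robust Partial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia (2021) proposed screening ultrahigh dimensional predictors by a robust correlation (RC-SIS) and, in the presence of an exposure variable, by a robust partial correlation (RPC-SIS). This paper gives a short proof of the sure screening theorems for these procedures, with Bernstein's inequality as its only probabilistic tool. First, we treat the squared correlation of two indicators as a coefficient of determination. This yields one deviation bound for continuous responses, discrete responses and estimated residuals. Second, we control least squares and least absolute deviation splines by a single argument. Third, we deduce the screening theorems, with a better exponent for both versions of RPC-SIS. The proof dispenses with the original lower bounds on the variances of the indicators, which no distribution satisfies over its whole range.

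## 1 Introduction

When predictors far outnumber observations, it is common to rank them by a marginal utility and discard those ranked low. Following Fan and Lv (2008), such a rule is called sure screening if it keeps every active predictor with probability tending to one. Utilities built from ranks or indicators are attractive for heavy-tailed data. Examples are Kendall's correlation (Li et al. (2012)), the modified Blum–Kiefer–Rosenblatt correlation (Zhou and Zhu (2018)) and the copula-based correlation (Xia and Li (2021)).

The RC utility of Xia (2021) averages the squared correlations of the $2\times2$ tables centered at the observations. It is essentially the weighted version of the statistic of Hoeffding (1948) studied by Thas and Ottoy (2004) and Heller et al. (2016). The RPC utility is the same quantity computed from the residuals of spline regressions on an exposure. The main result of Xia (2021) is the sure screening property of RPC-SIS under the $L_2$ and $L_1$ losses (Theorems X3.5 and X3.6), which builds on the results for RC-SIS (Theorems X3.2–X3.4). Labels preceded by X, and conditions (D1)–(D10), refer to that paper throughout.

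We prove all five theorems. The only earlier proof we know is the original one, and ours differs from it as follows.

- (i) The original proof carries tail bounds through products, squares and quotients of empirical distribution functions. We replace this with one deterministic inequality for $2\times2$ tables (Lemma A.1).
- (ii) It treats continuous responses, discrete responses and residuals separately, using the Dvoretzky–Kiefer–Wolfowitz inequality and two covering arguments. We condition on one observation and count the others in five sets, which handles the three cases together (Lemma A.2).
- (iii) For the $L_2$ fit it uses random matrix bounds of Fan, Ma and Dai (2014). For the $L_1$ fit it follows He, Wang and Hong (2013), using Knight's identity, symmetrization, contraction and concentration of suprema. We treat both fits with a union bound over $O(L_n)$ scalar averages, where $L_n$ is the spline dimension (Lemma A.3).
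- (iv) Conditions (D2) and (D8) require $F(1-F)$ to be bounded away from zero over the range of each variable. This is impossible, because $F$ has supremum one on every set of full probability. We do not exploit this defect: our deviation bounds are proved without these conditions.

Several ideas are borrowed. From Xia (2021) we keep the plan of bounding the spline error uniformly and then counting the residuals near a threshold, as well as the standard passage from deviation bounds to screening. In Lemma A.3, the rounding step is the monotonicity device of the Glivenko–Cantelli theorem, and localization by convexity is as in Hjort and Pollard (1993). The exponential weights are those of Combes and Thomas (1973). Sup-norm stability of least squares spline projections is classical (Demko (1977), Huang (2003)), and Cattaneo, Feng and Shigida (2024) give a general uniform theory for M-estimators with local bases. None of these results is invoked in our proofs.

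Section 2 defines the procedures. Section 3 states the theorems and recovers the original statements from them. Section 4 gives some extensions, and the Appendix contains all proofs. Since the procedures are unchanged, we report no new numerical work.

## 2 Methodology

### 2.1 Screening by the Robust Correlation (RC-SIS)

For a pair $(U,V)$ with law $Q$, put
$$\rho_Q(y,x)=\operatorname{corr}\{I(U\le y),I(V\le x)\},\qquad u(Q)=\int\rho_Q^2\,dQ\in[0,1].$$
The correlation is taken to be zero when either indicator is degenerate. Some convention is needed, since this always happens at a sample maximum.

Let $(Y_i,\mathbf X_i,Z_i)$, $1\le i\le n$, be i.i.d. copies of $(Y,\mathbf X,Z)$, where $\mathbf X=(X_1,\dots,X_{p_n})^T$ and $n\ge2$. The utility $u_j^{RC}$ is the value of $u$ at the law of $(Y,X_j)$. Its estimate $\widehat u_j^{RC}$ is the value of $u$ at the empirical law of the pairs $(Y_i,X_{ij})$. RC-SIS selects
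$$\widehat{\mathcal M}_a=\{j:\widehat u_j^{RC}>\varsigma_n\}.$$

### 2.2 Screening by the Robust Partial Correlation (RPC-SIS)

Write $W_0=Y$ and $W_j=X_j$ for $j\ge1$. The loss is $\ell(s)=s^2$ for RPC-SIS(L2) and $\ell(s)=|s|$ for RPC-SIS(L1). Accordingly, $m_j(z)$ is the conditional mean or median of $W_j$ given $Z=z$, and $\varepsilon_j=W_j-m_j(Z)$.

Let $\mathbf B=(B_1,\dots,B_L)^T$, with $L=L_n$, be the normalized B-splines of fixed degree $l$ on quasi-uniform knots. Put $\widehat m_j=\mathbf B^T\widehat\gamma_j$, where $\widehat\gamma_j$ is any minimizer over $\mathbb R^L$ of
$$\frac1n\sum_{i=1}^n\ell\{W_{ij}-\mathbf B(Z_i)^T\gamma\}.\tag{1}$$
The utility $u_j^{RPC}$ is the value of $u$ at the law of $(\varepsilon_0,\varepsilon_j)$. Its estimate $\widehat u_j^{RPC}$ is the value of $u$ at the empirical law of the pairs $(Y_i-\widehat m_0(Z_i),\,X_{ij}-\widehat m_j(Z_i))$. RPC-SIS selects
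$$\widehat{\mathcal M}_b=\{j:\widehat u_j^{RPC}>\nu_n\}.$$

## 3 Theoretical Results

### 3.1 Sure Screening Property for RC-SIS

Let $\mathcal M_{1*}$ index the predictors on which the conditional law of $Y$ given $\mathbf X$ depends. We use two conditions.

(C1) For each $j$, at least one of $Y$ and $X_j$ has a continuous distribution function.

(C2) $\min_{j\in\mathcal M_{1*}}u_j^{RC}\ge2C_0n^{-\kappa}$ for some $C_0>0$ and $\kappa\in(0,1/2)$.

*Remark 1* Condition (C2) is (D3). Condition (C1) follows from (D1), and continuity of $X_j$ is also used in the original proof for a discrete response (Lemma XA.6). Remark 5 covers the case in which both variables have atoms.

**Theorem 3.1.** *(Consistency of RC) Under (C1), for every $j$ and $\epsilon>0$,*
$$P\big(|\widehat u_j^{RC}-u_j^{RC}|>\epsilon\big)\le12n\exp(-n\epsilon^2/42^2).$$

**Theorem 3.2.** *(Sure Screening for RC-SIS) Assume (C1) and (C2). Put $\varsigma_n=C_0n^{-\kappa}$ and $\alpha_n=\exp(-C_0^2n^{1-2\kappa}/8000)$. For all large $n$:*

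*(i) $P(\mathcal M_{1*}\subset\widehat{\mathcal M}_a)\ge1-|\mathcal M_{1*}|\alpha_n$;*

*(ii) $P\big(|\widehat{\mathcal M}_a|\le2\varsigma_n^{-1}\sum_ju_j^{RC}\big)\ge1-p_n\alpha_n$;*

*(iii) if $u_j^{RC}=0$ for all $j\notin\mathcal M_{1*}$, then $P(\widehat{\mathcal M}_a=\mathcal M_{1*})\ge1-p_n\alpha_n$.*

*Remark 2* When $n\epsilon^2/\log n\to\infty$, the factor $12n$ is absorbed in the exponent, and a union bound over $j$ gives Theorem X3.2. Theorem 3.2 gives Theorems X3.3 and X3.4, with no restriction on the number of response categories.

Part (ii) of those two theorems assumes $\sum_jE\pi_j^2(Y,X_j)=O(n^\iota)$, where $\pi_j$ is the covariance of the two indicators. The variance bounds $K_1,K_2$ in (D2) give $u_j^{RC}\le E\pi_j^2(Y,X_j)/(K_1K_2)$, so our size bound is then $O(n^{\kappa+\iota})$. Thus (D2) serves only to translate that hypothesis into $\sum_ju_j^{RC}=O(n^\iota)$.

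### 3.2 Sure Screening Property for RPC-SIS

Let $\mathcal M_{2*}$ index the predictors on which the conditional law of $Y$ given $(\mathbf X,Z)$ depends. All constants in the following conditions are uniform in $n$, $z$ and $0\le j\le p_n$.

(C3) The derivative $m_j^{(r)}$ is Hölder continuous of order $\alpha\in(0,1]$, where $r\le l$ and $d=r+\alpha>1/2$.

(C4) $Z$ is supported on a compact interval, on which its density is bounded away from zero and infinity.

(C5) Each $\varepsilon_j$ has a density bounded by $M$.

(C6) For the $L_2$ loss, $P(|W_j|>x\mid Z=z)\le A e^{-x/A}$ for some $A>0$ and all $x>0$. For the $L_1$ loss, the conditional density of $\varepsilon_j$ given $Z=z$ is bounded away from zero and infinity on a fixed neighborhood of zero.

(C7) $\min_{j\in\mathcal M_{2*}}u_j^{RPC}\ge2\bar Cn^{-\tau}$ for some $\bar C>0$ and $\tau\in(0,1/2)$.

*Remark 3* Conditions (C3), (C4) and (C7) are (D4), (D5) and (D9). The requirement $r\le l$ is implicit in the spline approximation used by Xia (2021). Condition (C5) is only the first clause of (D7), and (C6) is (D6) or (D10) according to the loss. Nothing replaces (D8).

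**Theorem 3.3.** *(Sure Screening for RPC-SIS(L2) and RPC-SIS(L1)) Assume (C3)–(C7), and suppose that $L_n^{d'}n^{-\tau}\to\infty$ for some $d'\in(0,d)$. Put $\nu_n=\bar Cn^{-\tau}$ and*
$$\beta_n=3\exp(-n^{1-2\tau}L_n^{-2}).$$
*For either loss and all large $n$:*

*(i) $P(\mathcal M_{2*}\subset\widehat{\mathcal M}_b)\ge1-|\mathcal M_{2*}|\beta_n$;*

*(ii) $P\big(|\widehat{\mathcal M}_b|\le2\nu_n^{-1}\sum_ju_j^{RPC}\big)\ge1-p_n\beta_n$;*

*(iii) if $u_j^{RPC}=0$ for all $j\notin\mathcal M_{2*}$, then $P(\widehat{\mathcal M}_b=\mathcal M_{2*})\ge1-p_n\beta_n$.*

*Remark 4* Theorem X3.5 assumes our rate condition with $d'=d-1/2$, and its exponent is $n^{1-2\tau}L_n^{-4}$. Theorem X3.6 assumes it with $d'=d/2$, and its exponents are $n^{1-2\tau}L_n^{-3}$ and $n^{1-4\tau}L_n^{-2}$. Our exponent dominates all three, so both theorems follow, with every constant in their exponents equal to one.

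In particular, if $\sum_ju_j^{RPC}=O(n^\iota)$, the size bound is $O(n^{\tau+\iota})$. The $\kappa$ printed in the original parts (ii) stands for $\tau$. Selection consistency holds whenever $p_n=o\{\exp(n^{1-2\tau}L_n^{-2})\}$. This covers both original parts (iii), where we read the signs in Theorem X3.6(iii) as in Remark X6.

## 4 Extensions and Concluding Remarks

The argument has two by-products. First, the loss enters only through its convexity, its symmetry and property (A.4) below. Theorem 3.3 therefore extends to every even convex loss satisfying (A.4). This gives a sufficient condition for Huber's loss, which Xia (2021) suggested for further study.

Second, Lemma A.3 gives
$$\|\widehat m_j-m_j\|_\infty=O_P\big(L^{-d}+\sqrt{L\log L/n}\big)$$
whenever $L\to\infty$ and $L\log L/n\to0$. For nonsmooth losses and spline bases, Cattaneo, Feng and Shigida (2024) require $L^2/n\to0$ and ask whether $L/n\to0$ suffices, both up to logarithms. The lemma shows that it does for univariate median regression. It does not address their much more general setting.

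The weak convergence results in Section X3.1 play no role in screening, and we have not considered them.

## Appendix: Proofs

### A1 Standard Facts

We use two textbook facts. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $j$ or $L$.

*Bernstein's inequality* (Boucheron, Lugosi and Massart (2013), Theorem 2.10). Let $\xi_i$ be finitely many independent variables with $\sum_iE|\xi_i|^N\le N!\,\sigma^2b^{N-2}/2$ for all integers $N\ge2$. Then, for $x>0$,
$$P\Big(\Big|\sum_i(\xi_i-E\xi_i)\Big|>\sigma\sqrt{2x}+bx\Big)\le2e^{-x}.\tag{A.1}$$
For $[0,1]$-valued variables, centering shows that we may take $b=1$ and $\sigma^2=\sum_i\operatorname{var}(\xi_i)$.

*B-splines* (de Boor (2001)). Under (C3) and (C4):

- (S1) $B_k\ge0$, $\sum_kB_k=1$, and $B_kB_{k'}\equiv0$ when $|k-k'|>l$.
- (S2) $EB_k(Z)\le C/L$, and the eigenvalues of $L\,E\{\mathbf B(Z)\mathbf B(Z)^T\}$ lie in $[c,C]$.
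- (S3) There is a vector $\gamma_j^*$ with $\|\mathbf B^T\gamma_j^*-m_j\|_\infty\le CL^{-d}$.

### A2 Proofs of Main Results

For a law $q$ on $\{0,1\}^2$, let $R(q)$ be the squared correlation of the two coordinates, and let $v(q)$ be the *larger* of their variances.

**Lemma A.1.** *For any laws $q$ and $q'$ on $\{0,1\}^2$,*
$$v(q)\,|R(q')-R(q)|\le\|q'-q\|_1.$$

**Proof of Lemma A.1** Name the coordinates $\xi$ and $\zeta$ so that $v(q)=\operatorname{var}_q(\zeta)$. Put
$$a(q)=\min_{s\in[0,1]}E_q(\zeta-s)^2,\qquad b(q)=\min_{s_0,s_1\in[0,1]}E_q(\zeta-s_\xi)^2.$$
Every function of $\xi$ is affine, so these are the total and residual variances in the linear regression of $\zeta$ on $\xi$. Hence $b=a(1-R)$, also in the degenerate cases, and
$$a(q)\{R(q')-R(q)\}=b(q)-b(q')+\{a(q')-a(q)\}\{1-R(q')\}.$$
Both $a$ and $b$ are minima of expectations of $[0,1]$-valued functions, so each changes by at most $\|q'-q\|_1/2$. $\square$

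**Lemma A.2.** *Let $(U_i,V_i)$, $1\le i\le n$, be i.i.d. with law $Q$, and let at least one marginal distribution function be continuous. Suppose that $\eta,h\ge0$ satisfy*
$$P\{U_1-y\in(-2\eta,2\eta]\ \text{ or }\ V_1-x\in(-2\eta,2\eta]\}\le h\quad\text{for all }(y,x).$$
*For each $t>0$, the following holds with probability at least $1-12ne^{-nt^2}$. Whenever $|U_i'-U_i|\le\eta$ and $|V_i'-V_i|\le\eta$ for all $i$, the empirical law $Q_n'$ of the points $(U_i',V_i')$ satisfies*
$$|u(Q_n')-u(Q)|\le42t+8h\log n.$$

**Proof of Lemma A.2** We may assume $n^{-1/2}\le t\le1/42$, since the claim is otherwise trivial. Let $Q_n$ be the empirical law of the unperturbed points.

Attach five sets to observation $i$. Four are the quadrants determined by the indicators $I(y\le U_i)$ and $I(x\le V_i)$. The fifth is the cross
$$\{(y,x):y-U_i\in(-2\eta,2\eta]\ \text{ or }\ x-V_i\in(-2\eta,2\eta]\}.$$
Condition on observation $i$ and apply (A.1) to the others. Observation $i$ itself contributes an error of at most $1/n\le t^2$. So, outside an event of probability $10ne^{-nt^2}$, all $5n$ sets $D$ satisfy
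$$|Q_n(D)-Q(D)|\le t\sqrt{2Q(D)Q(D^c)}+2t^2.\tag{A.2}$$

Let $q_i$ list the $Q$-probabilities of the quadrants at $(U_i,V_i)$, and put $v_i=v(q_i)$. Let $q_i'$ list the $Q_n'$-probabilities of the quadrants at $(U_i',V_i')$. Then
$$u(Q)=ER(q_1),\qquad u(Q_n')=\frac1n\sum_iR(q_i').$$

A quadrant $D$ at $(U_i,V_i)$ is the intersection of two half-planes $D_1$ and $D_2$, so
$$Q(D)Q(D^c)\le Q(D_1)Q(D_1^c)+Q(D_2)Q(D_2^c)\le2v_i.$$
By (A.2), each quadrant frequency is in error by at most $2t\sqrt{v_i}+2t^2$, and the cross has frequency at most $h+t\sqrt{2h}+2t^2\le2h+3t^2$. Under the perturbation, only points in the cross can change quadrant relative to point $i$. Therefore
$$\|q_i'-q_i\|_1\le4(2t\sqrt{v_i}+2t^2)+2(2h+3t^2)=8t\sqrt{v_i}+14t^2+4h.$$
Since $0\le R\le1$ and $\min(1,14s^2)\le4s$ for $s\ge0$, Lemma A.1 gives
$$|R(q_i')-R(q_i)|\le\Delta_i:=\min\Big\{1,\frac{12t}{\sqrt{v_i}}+\frac{4h}{v_i}\Big\}.$$

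Because one marginal is continuous, $v_i\ge T_i(1-T_i)$ with $T_i$ uniform on $(0,1)$. Hence
$$E\Delta_1\le\frac2n+\int_{1/n}^{1-1/n}\Big\{\frac{12t}{\sqrt{s(1-s)}}+\frac{4h}{s(1-s)}\Big\}ds\le40t+8h\log n,\tag{A.3}$$
using $1/n\le t$ and $2+12\pi<40$.

Finally, $\Delta_i$ and $R(q_i)$ are $[0,1]$-valued functions of observation $i$ alone. By (A.1), outside an event of probability $4e^{-nt^2}$, both of their averages lie within $t/\sqrt2+t^2\le t$ of their means. Then
$$|u(Q_n')-u(Q)|\le\frac1n\sum_i\Delta_i+\Big|\frac1n\sum_iR(q_i)-u(Q)\Big|\le42t+8h\log n.$$
As $10n+4\le12n$, the lemma follows. $\square$

**Proof of Theorem 3.1** Apply Lemma A.2 with $\eta=h=0$ and $t=\epsilon/42$. The interval $(-2\eta,2\eta]$ is then empty, so its hypothesis holds even if one variable has atoms. $\square$

*Remark 5* Continuity is used only in (A.3). Suppose that $\eta=h=0$ and that, instead, $v_i\ge K_1>0$ whenever $v_i\ne0$. This is weaker than (D2), and two discrete variables can satisfy it. When $v_i=0$ we have $q_i'=q_i$ almost surely and may set $\Delta_i=0$. Then $E\Delta_1\le12t/\sqrt{K_1}$, so Theorems 3.1 and 3.2 hold with different constants.

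**Proof of Theorem 3.2** Call $j$ accurate if $|\widehat u_j^{RC}-u_j^{RC}|\le\varsigma_n/2$. By Theorem 3.1, for large $n$ each $j$ is accurate with probability at least $1-\alpha_n$. An accurate active index is selected, by (C2), which gives (i). An accurate selected index has $u_j^{RC}>\varsigma_n/2$. There are at most $2\varsigma_n^{-1}\sum_ju_j^{RC}$ such indices, and none of them has zero utility. A union bound over all $j$ gives (ii) and (iii). $\square$

**Lemma A.3.** *Under (C3), (C4) and (C6), there are constants $c,C>0$ such that, for either loss, every $j$ and all $\eta\in[CL^{-d},c]$,*
$$P(\|\widehat m_j-m_j\|_\infty>\eta)\le CL\exp(-cn\eta^2/L).$$

**Proof of Lemma A.3** Drop the index $j$, and write $\varepsilon_i=W_i-m(Z_i)$. Let $\psi$ be the right derivative of $\ell$, and put $\phi(z,s)=E\{\psi(s-\varepsilon)\mid Z=z\}$. Thus $\phi(z,s)=2s$ for the $L_2$ loss, and $\phi(z,s)=2\int_0^sf_{\varepsilon|Z}(x|z)\,dx$ for the $L_1$ loss. By (C6), there is $r_0\in(0,1]$ such that, for distinct $s,s'\in[-r_0,r_0]$ and all $N\ge2$,
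$$\phi(z,0)=0,\qquad c\le\frac{\phi(z,s)-\phi(z,s')}{s-s'}\le C,\qquad E\{|\psi(s-\varepsilon)|^N\mid Z=z\}\le C^NN!.\tag{A.4}$$
For the moment bound, note that $|\psi|=1$ under the $L_1$ loss, while $E(|W|^N\mid Z)\le A^{N+1}N!$ and $|m|\le A^2$ under the $L_2$ loss.

Let $K$ be a positive integer, to be fixed in Step 3. Until then, $c$ and $C$ do not depend on $K$. Put $\delta=\eta/(K+2)$ and $g=\mathbf B^T\gamma^*-m$. We assume $C(K+2)L^{-d}\le\eta\le r_0$, so that $\|g\|_\infty\le\delta$ by (S3). In terms of $\theta=\gamma-\gamma^*$, criterion (1) and its right partial derivatives are
$$\Lambda(\theta)=\frac1n\sum_i\ell\{\mathbf B(Z_i)^T\theta+g(Z_i)-\varepsilon_i\},$$
$$S_k(\theta)=\frac1n\sum_iB_k(Z_i)\,\psi\{\mathbf B(Z_i)^T\theta+g(Z_i)-\varepsilon_i\}.$$
We shall show that, with high probability, every minimizer of $\Lambda$ over the cube $\|\theta\|_\infty\le K\delta$ is an interior point. By (S1), $|\mathbf B^T\theta|\le\|\theta\|_\infty$, so (A.4) is used below only for $|s|\le(K+2)\delta\le r_0$.

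**Step 1.** Control the scores on a lattice. Let $\Gamma$ be the set of $\theta\in\delta\mathbb Z^L$ with $\|\theta\|_\infty\le(K+1)\delta$. By (S1), $S_k$ depends on at most $2l+1$ coordinates. So there are at most $(2K+3)^{2l+1}L$ distinct averages $S_k(\theta)$ with $\theta\in\Gamma$.

By (A.4) and (S2), each summand has $N$th absolute moment at most $C^NN!/L$. Apply (A.1) with $\sigma^2=Cn/L$, $b=C$ and $x=cn\delta^2/L$ for a small $c$. Outside an event of probability
$$2(2K+3)^{2l+1}L\exp(-cn\delta^2/L),\tag{A.5}$$
we obtain
$$\Big|S_k(\theta)-\int B_k\,\phi(z,\mathbf B^T\theta+g)\,dP_Z\Big|\le\frac\delta L\quad\text{for all }k\text{ and }\theta\in\Gamma.\tag{A.6}$$
The rest of the proof is deterministic and assumes (A.6).

**Step 2.** Round a minimizer. Let $\theta$ minimize $\Lambda$ over the cube, and suppose $\theta_k>0$. Decreasing $\theta_k$ is feasible, so the left partial derivative satisfies $\partial_k^-\Lambda(\theta)\le0$.

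Choose $\theta'\in\Gamma$ with $\theta_{k'}-\delta\le\theta'_{k'}<\theta_{k'}$ for all $k'$. Then $\mathbf B^T\theta'<\mathbf B^T\theta$ everywhere, and convexity of $\ell$ gives $S_k(\theta')\le\partial_k^-\Lambda(\theta)\le0$. Since $|\mathbf B^T\theta'+g-\mathbf B^T\theta|\le2\delta$, it follows from (A.6), (A.4) and (S2) that
$$L\int B_k\,\phi(z,\mathbf B^T\theta)\,dP_Z\le C\delta.$$
If $\theta_k<0$, rounding upward shows in the same way that the left side is at least $-C\delta$.

By (A.4), $\phi(z,\mathbf B(z)^T\theta)=w(z)\mathbf B(z)^T\theta$ for a function $w$ with values in $[c,C]$. With $G=L\int w\,\mathbf B\mathbf B^T\,dP_Z$, we have shown that
$$\theta_k(G\theta)_k\le C\delta|\theta_k|\quad\text{for all }k.\tag{A.7}$$
By (S1) and (S2), the entries $G_{kk'}$ are nonnegative and vanish for $|k-k'|>l$, and the eigenvalues of $G$ lie in $[c,C]$.

**Step 3.** Bound each coordinate. Fix $k_0$, and put $\omega_k=e^{-\lambda|k-k_0|}$ and $x_k=\omega_k\theta_k$, where $\lambda>0$. Multiplying (A.7) by $\omega_k^2$ and summing gives
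$$\sum_{k,k'}G_{kk'}\frac{\omega_k}{\omega_{k'}}x_kx_{k'}\le C\delta\sum_k\omega_k|x_k|\le C\delta\|\omega\|_2\|x\|_2.$$
Whenever $G_{kk'}\ne0$ we have $|\omega_k/\omega_{k'}-1|\le e^{\lambda l}-1$. The left side is therefore at least
$$x^TGx-(e^{\lambda l}-1)\sum_{k,k'}G_{kk'}|x_k||x_{k'}|\ge\{c-C(e^{\lambda l}-1)\}\|x\|_2^2.$$
Fix $\lambda$ so small that the factor in braces is at least $c/2$. Then $\|\omega\|_2$ is bounded independently of $L$, and
$$|\theta_{k_0}|\le\|x\|_2\le C_1\delta,$$
where $C_1$ depends on neither $k_0$ nor $K$.

Now fix $K>C_1$. Every minimizer over the cube is then interior. If $\widehat\theta=\widehat\gamma-\gamma^*$ lay outside the cube, the segment joining it to such a minimizer would meet the boundary. By convexity, that boundary point would also minimize $\Lambda$ over the cube, a contradiction. Hence
$$\|\widehat m-m\|_\infty\le\|\widehat\theta\|_\infty+\|g\|_\infty\le(K+1)\delta\le\eta,$$
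and (A.5) gives the stated probability. $\square$

**Proof of Theorem 3.3** Put
$$t=\frac{\nu_n}{168},\qquad\eta=\frac{\nu_n}{256M\log n},\qquad h=8M\eta,$$
so that $42t+8h\log n=\nu_n/2$. By (C5), Lemma A.2 applies to $(\varepsilon_0,\varepsilon_j)$ with these values.

Eventually $L\ge n^{\tau/d'}$, so every positive power of $L$ dominates every power of $\log n$. In particular,
$$\eta L^d=c\,(L^{d'}n^{-\tau})\,L^{d-d'}/\log n\to\infty,$$
while $\eta\to0$. Thus Lemma A.3 applies to $\widehat m_0$ and $\widehat m_j$ for large $n$. When both fits are within $\eta$ of their targets, the fitted residuals are a perturbation allowed by Lemma A.2. Writing $x_n=n^{1-2\tau}L^{-2}$, we get, uniformly in $j$,
$$P\big(|\widehat u_j^{RPC}-u_j^{RPC}|>\nu_n/2\big)\le12ne^{-nt^2}+CLe^{-cn\eta^2/L}\le C(n+L)\exp\Big(-\frac{c\,x_nL}{\log^2n}\Big).$$

If $x_n\le1$, then $\beta_n>1$. If $x_n>1$, then $L\le n$, and the right side is at most $e^{-x_n}$ for large $n$ because $L/\log^3n\to\infty$. In both cases the probability is at most $\beta_n$. Parts (i)–(iii) now follow as in the proof of Theorem 3.2, with $\nu_n$, $\beta_n$ and (C7) in place of $\varsigma_n$, $\alpha_n$ and (C2). $\square$
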